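# Selection Efficiency of the Wilcoxon-type Bayesian Information Criterion

Claude

*Autonomous unpublished manuscript*

## Summary

We compare the Wilcoxon-type BIC with Schwarz's BIC by the number of observations each needs to find the true model. A fixed linear model of known size is hidden among $p\to\infty$ independent normal covariates, and the errors have any distribution with finite positive variance. Each criterion has a sharp sample size threshold proportional to $\log p$, and the ratio of the thresholds defines a selection efficiency. This efficiency tends to one for strong signals, and to the classical Wilcoxon efficiency for weak signals if the error density has a square-integrable derivative. We show that it can violate the Hodges–Lehmann bound $0.864$, but never falls below $0.860$. With normal scores, the Chernoff–Savage theorem holds at every signal strength: fewer observations are needed than with least squares unless the errors are normal. A scale-free criterion retains both lower bounds, up to a factor arbitrarily close to one, when only a fixed upper bound on the model size is known.

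*Some key words:* BIC; Chernoff–Savage theorem; Consistency of model selection; Hodges–Lehmann bound; Large deviation; Rank; Spurious fit.

## 1. Introduction

Ranks have been brought into variable selection in several ways. Wang (2009) replaced the residual sum of squares in Schwarz's (1978) BIC by the Wilcoxon dispersion of Jaeckel (1972); Wang et al. (2020) combined that dispersion with sparsity penalties in high dimensions; and Rejchel & Bogdan (2020) and Tang et al. (2023) applied the lasso and best subset selection to the ranks of the responses. The high-dimensional results give sufficient conditions for consistency, but not the exact constants needed for a comparison with least squares.

The usual comparison rests on the asymptotic relative efficiency

$$\sigma^2/\tau^2,\qquad \tau=\Big(\sqrt{12}\int f^2\Big)^{-1},\tag{1}$$

where $f$ and $\sigma^2$ are the density and variance of the errors. This is at least $108/125=0.864$ (Hodges & Lehmann, 1956), and its counterpart for normal scores is at least one (Chernoff & Savage, 1958). Wang (2009, §4·2) obtained (1) as the ratio of the $L_2$ risks of the two criteria with a fixed number of covariates. In that limit both criteria find the true model, so (1) compares only the estimators used afterwards.

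How efficient is the selection itself? We answer this for a fixed true model among $p\to\infty$ independent normal covariates. The required sample size is then of order $\log p$, and the best irrelevant covariates reduce the dispersion by a nonvanishing fraction. The local quadratic approximation behind (1) therefore does not apply.

For normal errors, Jin et al. (2011) found the sample size required by the best possible selector in this regime. Following Lapidoth (1996), they noted that a rule of least squares type succeeds at the same sample size for any errors of equal variance. Scarlett & Cevher (2017) treated general known observation models, and Fan & Zhou (2016) studied spurious fit for likelihoods and absolute deviations when $\log p$ is much smaller than $n$. This paper determines the thresholds of the rank criteria, which use no knowledge of the error distribution, and compares them with that of least squares.

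## 2. Rank dispersion functions

For a random variable $U$ with distribution function $F$, the rank dispersion with score function $\varphi$ is

$$D(U)=\int\Psi\{F(x)\}\,dx,\qquad \Psi(u)=-\int_0^u\varphi .$$

It equals $\int_0^1F^{-1}(u)\varphi(u)\,du$ when $U$ has finite variance. The Wilcoxon score $\varphi(u)=\sqrt{12}(u-1/2)$ gives $D_{\rm W}(U)=\sqrt3\,E|U-U'|/2$, where $U'$ is an independent copy of $U$. The normal score $\varphi=\Phi^{-1}$ gives $D_{\rm NS}$. We write $D_{\rm LS}$ for the standard deviation, and $D$ for any of the three.

Consider the model $Y=\alpha1_n+X\beta+\epsilon$, where $X$ is $n\times p$. A candidate model is a set $\nu$ of $d_\nu$ columns. Let $\hat D_\nu$ be the infimum over $b$ of the dispersion of the empirical distribution of the entries of $Y-X_\nu b$. We study the model $\hat\nu$ that minimizes

$$\hat D_\nu^{\,r}+\lambda_nd_\nu,\qquad r\in\{1,2\},\quad \lambda_n=o_p(1).\tag{2}$$

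Schwarz's BIC has this form with $D=D_{\rm LS}$ and $r=2$. The minimized Wilcoxon dispersion in Wang (2009) is $n^2\hat D_\nu/(n+1)$ with $D=D_{\rm W}$, so the Wilcoxon-type BIC has this form with $r=1$. In both cases the scale constant in the penalty may be any $O_p(1)$ quantity.

## 3. The sample size needed for selection

### 3·1. *Definition*

Assumptions A1 and A2 in the Appendix describe the setting. The entries of $X$ are independent $N(0,1)$ variables. The errors are independent and identically distributed, independent of $X$, with $0<\sigma^2<\infty$. The true model $\nu_0$ has a fixed number $k$ of fixed nonzero coefficients, and $n^{-1}\log p\to R\in(0,\infty)$.

For jointly distributed $U$ and $Z$, let $K(U,Z)$ be the Kullback–Leibler divergence of their joint law from the product of the law of $U$ and $N(0,1)$. It is the exponential cost for an irrelevant covariate to imitate $Z$. Write

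$$D_0=D(\epsilon_1),\qquad Y_s=\epsilon_1+s^{1/2}V,$$

where $V\sim N(0,1)$ is independent of $\epsilon_1$. Omitting a set $A$ of true covariates leaves errors distributed as $Y_s$ with $s=\|\beta_A\|^2$. Define

$$I_s(w)=\inf\{K(Y_s,Z):\ D(Y_s-bZ)\le w\text{ for some }b\in\mathbb R\},$$

$$C(s)=I_s(D_0),\qquad R_D=\min_{\emptyset\ne A\subseteq\nu_0}\frac{C(\|\beta_A\|^2)}{|A|}.\tag{3}$$

Quantities of this kind occur in mismatched decoding (Merhav et al., 1994). We attach the subscripts W, NS and LS to $C$ and $R$ when the dispersion matters.

### 3·2. *A sharp threshold*

**Theorem 1.** *Suppose that Assumptions A1 and A2 hold, and that the candidates are all models with at most $k$ covariates.*

(i) *If $R<R_D$, then ${\rm pr}(\hat\nu=\nu_0)\to1$.*

(ii) *If $R>R_D$, then with probability tending to one some model with exactly $k$ covariates has $\hat D_\nu<\hat D_{\nu_0}$. Hence ${\rm pr}(\hat\nu=\nu_0)\to0$.*

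The criterion thus needs $\{1+o(1)\}\log p/R_D$ observations, and by (ii) no penalty depending only on model size can reduce this number. All proofs are in the Appendix. Part (i) comes from a large deviation bound. For (ii), we split a nearly optimal $Z$ into Brownian increments of equal cost and imitate each by one irrelevant covariate.

### 3·3. *A bound on spurious fit*

The next result is the main tool for evaluating (3). Let $\kappa=3\pi^2/32$ for $D_{\rm W}$, and $\kappa=1$ for $D_{\rm NS}$ and $D_{\rm LS}$.

**Theorem 2.** *Let $U$ have finite variance, and let $V\sim N(0,1)$ be independent of $U$. For every $Z$, every $b\in\mathbb R$ and every $s\ge0$,*

$$D(U-bZ)\ge D(U)\exp\{-K(U,Z)/\kappa\},\tag{4}$$

$$D(U+s^{1/2}V)^2\ge D(U)^2+\kappa s.\tag{5}$$

*Consequently, if $0<\sigma^2<\infty$,*

$$\frac\kappa2\log\Big(1+\frac{\kappa s}{D_0^2}\Big)\le\kappa\log\frac{D(Y_s)}{D_0}\le C(s)\le\frac12\log\frac{\sigma^2+s}{D_0^2}.\tag{6}$$

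The proof writes $Z$ as a Brownian motion with drift, a device of Föllmer (1985) that Lehec (2013) applied to Gaussian inequalities. The drift can lower the dispersion, but the Brownian part raises it at a rate bounded below by a Cauchy–Schwarz inequality. That inequality belongs to the local theory of rank efficiency; see Gastwirth & Wolff (1968), and Hallin & Tribel (2000), where $(3\pi^2/32)^2$ bounds the efficiency of a serial rank test.

For least squares the two ends of (6) agree, giving

$$C_{\rm LS}(s)=\tfrac12\log(1+s/\sigma^2),$$

which is the rate of Lapidoth (1996) and Jin et al. (2011).

## 4. Comparison with Schwarz's BIC

### 4·1. *Worst-case efficiency*

Define the selection efficiencies

$${\rm eff}_{\rm W}=R_{\rm W}/R_{\rm LS},\qquad{\rm eff}_{\rm NS}=R_{\rm NS}/R_{\rm LS}.$$

In the setting of Theorem 1, each is the limiting ratio of the sample size needed by Schwarz's BIC to that needed by the rank criterion.

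**Theorem 3.** *Let $0<\sigma^2<\infty$.*

(i) *For every true model, ${\rm eff}_{\rm NS}\ge1$, with equality if and only if the errors are normal.*

(ii) *For every true model,*

$${\rm eff}_{\rm W}\ge\frac{3\pi^2}{32}\Big(\frac{108}{125}\Big)^{1/2}>0.860.$$

(iii) *If $f(x)=3(5-x^2)_+/(20\sqrt5)$, $k=1$ and $s=\|\beta\|^2\to0$, then*

$${\rm eff}_{\rm W}\le\frac{108}{125}\Big(1-\frac{13}{350}s\Big)+o(s).$$

*Hence the infimum of ${\rm eff}_{\rm W}$ over true models and error distributions lies strictly between $0.860$ and $0.864$.*

The Hodges–Lehmann bound can fail only for nearly uniform errors. Indeed, (6) and the concavity of the logarithm give ${\rm eff}_{\rm W}\ge\min(\kappa,\kappa^2\sigma^2/D_0^2)$. This exceeds $0.864$ whenever $D_0/\sigma$, the correlation in a uniform quantile plot of the errors, is at most $0.995$.

### 4·2. *Weak and strong signals*

Let $h$ denote differential entropy.

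**Theorem 4.** *Let $0<\sigma^2<\infty$ and let $k$ be fixed.*

(i) *If the errors have an absolutely continuous density with $\int f'^2<\infty$, then $C_{\rm W}(s)\sim s/(2\tau^2)$ as $s\to0$. Hence ${\rm eff}_{\rm W}\to\sigma^2/\tau^2$ as $\|\beta\|\to0$.*

(ii) *For every $s>0$,*

$$h(Y_s)-2-\log(D_0/\sqrt3)\le C_{\rm W}(s)\le K(Y_s,V),\tag{7}$$

*where $D_0=D_{\rm W}(\epsilon_1)$. Moreover, ${\rm eff}_{\rm W}\to1$ as $\min_{j\in\nu_0}|\beta_j|\to\infty$.*

The right-hand side of (7) is the mutual information between signal and response. For logistic errors the two sides agree, so the Wilcoxon rate equals the mutual information at every signal strength.

Part (i) also shows that $3\pi^2/32$ is the best constant in both (4) and (5). If they held with constants $\kappa_1$ and $\kappa_2$, letting $s\to0$ in the resulting lower bound on $C_{\rm W}$ would give $\kappa_1\kappa_2\le D_0^2/\tau^2$. For $f(x)=\frac12\cos x$ on $|x|\le\pi/2$, we have $D_0/\tau=3\pi^2/32$.

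### 4·3. *Unknown model size*

Inequality (4) suggests minimizing

$$\kappa n\log\hat D_\nu+\gamma d_\nu\log p,\qquad\gamma>1.\tag{8}$$

The $\log p$ penalty is as in the extended BIC of Chen & Chen (2008). No estimate of $\tau$ or $\sigma$ is required.

**Theorem 5.** *Suppose that Assumptions A1 and A2 hold, and that the candidates are all models with at most $k_{\max}$ covariates, for a fixed $k_{\max}\ge k$. Criterion (8) selects $\nu_0$ with probability tending to one if $D=D_{\rm W}$ and $\gamma R<0.86R_{\rm LS}$, or if $D=D_{\rm NS}$ and $\gamma R<R_{\rm LS}$.*

## 5. Numerical illustration

Wang (2009) quotes the efficiencies $0.955$, $1.5$ and $1.9$ for normal, double exponential and $t_3$ errors. For these distributions $\sigma^2/D_{\rm W}(\epsilon_1)^2$ equals $\pi/3$, $32/27$ and $4\pi^2/27$. Table 1 evaluates (6) and (7) when one covariate explains half the variance of the response. The double exponential lower bound also uses the entropy power inequality.

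Table 1. *Bounds on the Wilcoxon selection efficiency for $k=1$ and $\|\beta\|^2=\sigma^2$, rounded outwards.*

| Errors | Classical efficiency (1) | Lower bound | Upper bound |
|---|---|---|---|
| Normal | 0.955 | 0.974 | 1 |
| Double exponential | 1.5 | 1.05 | 1.25 |
| $t_3$ | 1.9 | 1.14 | 1.55 |

In each case the classical value lies outside the interval. At this signal strength it overstates both the loss under normality and the gain under the two heavier-tailed distributions.

## 6. Discussion

Theorem 3 determines the worst Wilcoxon efficiency to two decimal places, but we have not found its exact value. The results concern exhaustive search with a fixed true model and independent normal covariates. Normality of the covariates enters through the Brownian representation, and it remains to be seen which other designs preserve the dominance of normal scores.

## Appendix

### *Assumptions and preliminaries*

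*Assumption A1.* The entries of $X$ are independent $N(0,1)$ variables. The errors are independent of $X$ and form a random sample from a fixed distribution with $0<\sigma^2<\infty$.

*Assumption A2.* The number $k\ge1$ and the values of the nonzero coefficients are fixed, and $n^{-1}\log p\to R\in(0,\infty)$.

Write $\|U\|=(EU^2)^{1/2}$. All three dispersions have the following properties.

(D1) $D(a+bU)=|b|D(U)$, and $D(U)=0$ only if $U$ is constant.

(D2) For variables of finite variance, $|D(U)-D(U')|\le\|U-U'\|$ under any coupling. In particular $D\le D_{\rm LS}$, and the dispersion of a random sample converges almost surely to that of its population.

(D3) $D$, with values in $[0,\infty]$, is lower semicontinuous under convergence in distribution.

For rank dispersions, (D2) follows from the quantile formula, $\int\varphi^2=1$ and the $L_2$ optimality of the quantile coupling. Property (D3) follows from Fatou's lemma.

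Suppose that $K(U,Z)<\infty$, and let $q$ be the density of $(U,Z)$ relative to the product law. Under a measure $P$, let $(Z_t)_{0\le t\le1}$ be a Brownian motion independent of $U$. Let $\mathcal F_t$ be generated by $U$ and the path up to time $t$, and set $dQ=q(U,Z_1)\,dP$. Under $Q$, the pair $(U,Z_1)$ has the law of $(U,Z)$. We use Theorem 2 and Proposition 1 of Lehec (2013), conditionally on $U$.

(F1) Under $Q$, $Z_t=B_t+\int_0^tu_v\,dv$, where $B$ is an $\mathcal F_t$-Brownian motion, $u$ is adapted, and $\int_0^1\|u_t\|^2dt=2K(U,Z)$.

(F2) Conversely, on any filtered space, let $U$ be $\mathcal F_0$-measurable, $B$ a Brownian motion and $u$ adapted. Then $Z=T^{-1/2}(B_T+\int_0^Tu_t\,dt)$ satisfies $2K(U,Z)\le\int_0^T\|u_t\|^2dt$.

**Lemma A1.** *Let $D$ be a rank dispersion. Let $U$, $B$ and $u$ be as in (F2), with $\|U\|$ and $\int_0^T\|u_t\|^2dt$ finite. For $\delta>0$ and an independent $N\sim N(0,1)$, let*

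$$U_t=U+\delta N-b\Big(B_t+\int_0^tu_v\,dv\Big)$$

*have distribution function $F_t$ and density $f_t$. Then $D(U_t)$ is absolutely continuous in $t$, and almost everywhere*

$$\frac d{dt}D(U_t)=-bE[u_t\varphi\{F_t(U_t)\}]+\frac{b^2}2J_t\ \ge\ -\frac{\|u_t\|^2}{2J_t},\qquad J_t=\int\varphi'(F_t)f_t^2.\tag{A1}$$

*Moreover, $D(U_t)J_t\ge\kappa$.*

*Proof.* Apply Itô's formula to $\Phi\{(x-U_t+\delta N)/\delta\}$, whose mean is $F_t(x)$. This gives

$$\partial_tF_t(x)=bf_t(x)E(u_t\mid U_t=x)+b^2f_t'(x)/2.$$

Since $0<F_t(x)<1$, we have $\partial_t\Psi(F_t)=-\varphi(F_t)\partial_tF_t$. The Fisher information of $f_t$ is at most $\delta^{-2}$, and $\int\varphi(F_t)^2f_t=1$. The Cauchy–Schwarz inequality therefore gives

$$\int|\varphi(F_t)\partial_tF_t|\,dx\le|b|\,\|u_t\|+b^2/(2\delta),$$

so Fubini's theorem applies. Integration by parts gives $-\int\varphi(F_t)f_t'=J_t$; the boundary terms vanish along suitable sequences because $\varphi(F_t)f_t$ is integrable. This proves the equality in (A1). Its right-hand side is at least $-|b|\,\|u_t\|+b^2J_t/2$, and completing the square gives the inequality.

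Finally, by the Cauchy–Schwarz inequality,

$$D(U_t)J_t\ge\Big\{\int_0^1(\Psi\varphi')^{1/2}\Big\}^2=\kappa,$$

because $\Psi\varphi'=6u(1-u)$ for Wilcoxon scores and $\Psi\varphi'=1$ for normal scores. □

### *Proofs of Theorems 2, 1 and 5*

*Proof of Theorem 2.* For (4) we may assume that $K=K(U,Z)$ is finite and $U$ is not constant.

Let $D$ be a rank dispersion. With the drift in (F1), Lemma A1 gives

$$\frac d{dt}\log D(U_t)\ge-\frac{\|u_t\|^2}{2\kappa}.$$

Integrating over $[0,1]$ and letting $\delta\to0$, using (D2), proves (4). With $u=0$ and $b=1$, the lemma gives $dD(U_t)^2/dt\ge\kappa$, which proves (5).

For $D_{\rm LS}$, (5) is an equality. Finiteness of $K$ implies $EZ^2<\infty$ and

$$K=\tfrac12\log(2\pi)+\tfrac12EZ^2-h(Z\mid U).\tag{A2}$$

If $Z$ has variance $v$ and correlation $\rho$ with $U$, then $h(Z\mid U)\le\frac12\log\{2\pi ev(1-\rho^2)\}$. As $v-1\ge\log v$, this gives $K\ge-\frac12\log(1-\rho^2)$. Since ${\rm var}(U-bZ)\ge(1-\rho^2){\rm var}(U)$, (4) follows.

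The lower bounds in (6) follow from (4) and (5). For the upper bound, take

$$Z=\rho\frac{Y_s-EY_s}{(\sigma^2+s)^{1/2}}+(1-\rho^2)^{1/2}N,\qquad1-\rho^2=\frac{D_0^2}{\sigma^2+s},$$

with $N$ an independent standard normal variable. Then $K=-\frac12\log(1-\rho^2)$. The least squares residual of $Y_s$ on $Z$ has standard deviation $D_0$, and hence dispersion at most $D_0$. □

**Lemma A2.** *Under Assumptions A1 and A2, fix $A\subseteq\nu_0$, an integer $l\ge0$ and $w>0$, and put $s=\|\beta_A\|^2$. If $lR<I_s(w)$, there is $\eta>0$ such that, with probability tending to one, $\hat D_\nu\ge w+\eta$ for every $\nu$ with $\nu_0\setminus\nu=A$ and $|\nu\setminus\nu_0|=l$.*

*Proof.* Put $\tilde Y=\epsilon+X_A\beta_A$ and $d=k-|A|+l$. For such $\nu$, replacing $Y$ by $\tilde Y$ leaves $\hat D_\nu$ unchanged. The rows of $(\tilde Y,X_\nu)$ are a random sample from $\mu\otimes N_d(0,I)$, where $\mu$ is the law of $Y_s$. Let $H$ denote divergence from this product law.

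For $\eta\ge0$, let $\Gamma_\eta$ consist of the laws of $(y,x)\in\mathbb R\times\mathbb R^d$ whose first marginal is within Prokhorov distance $\eta$ of $\mu$, and under which

$$D(ay-b'x)\le a(w+\eta)$$

for some unit vector $(a,b)$ with $a\ge0$. By (D3) and compactness of the half-sphere, each $\Gamma_\eta$ is weakly closed and $\bigcap_{\eta>0}\Gamma_\eta=\Gamma_0$. Since $H$ has compact level sets, $\inf_{\Gamma_\eta}H\to\inf_{\Gamma_0}H$ as $\eta\to0$.

Consider a law in $\Gamma_0$ with $H<\infty$. Then $x$ has a density, so (D1) excludes $a=0$. Write $b'x/a$ as a multiple of $Z=v'x$, where $v$ is a unit vector; if $d=0$, take an independent standard normal $Z$. Divergence does not increase under mappings, so $H\ge K(y,Z)\ge I_s(w)$. We may therefore fix $\eta>0$ with $\inf_{\Gamma_\eta}H>lR$.

By Sanov's theorem, the empirical law $L_n$ satisfies $\limsup n^{-1}\log{\rm pr}(L_n\in\Gamma)\le-\inf_\Gamma H$ for closed $\Gamma$ (Dembo & Zeitouni, 1998, §6.2). There are at most $p^l$ models, so with probability tending to one none has its empirical law in $\Gamma_\eta$. The first marginal is common to all of them and converges to $\mu$. Hence the dispersion inequality defining $\Gamma_\eta$ fails for each of them, which gives the result. □

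*Proof of Theorem 1.* By (D2), $\hat D_{\nu_0}\le D_0+o_p(1)$. By (4), $I_0(w)>0$ for $0<w<D_0$, so Lemma A2 with $A=\emptyset$ and $l=0$ gives

$$\hat D_{\nu_0}=D_0+o_p(1).\tag{A3}$$

Every other candidate omits a nonempty set $A$ and has $l\le|A|$. If $R<R_D$, Lemma A2 applies with $w=D_0$ to each of the finitely many pairs $(A,l)$. This proves (i).

For (ii), choose $A$ with $jR>C(s)$, where $j=|A|$ and $s=\|\beta_A\|^2$. There are three steps.

*Step 1.* Choose $(Z,b)$ with $K(Y_s,Z)<jR$ and $D(Y_s-bZ)\le D_0$. By (5), $b\ne0$. Replacing $Z$ by $(1-\theta)Z+\theta Y_s/b$ multiplies the residual by $1-\theta$, and changes $K$ continuously in $\theta$ by (A2). We may therefore assume that

$$K=K(Y_s,Z)<jR,\qquad D(Y_s-bZ)<D_0.$$

By (4) and (5), $K>0$.

*Step 2.* Construct $P$ and $Q$ as above with $U=Y_s$, and put $M_t=E_P\{q(U,Z_1)\mid\mathcal F_t\}$. This is a continuous martingale with $M_0=1$, and $M_t$ is a function of $(U,Z_t)$. The bounds

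$$-1/e\le M_t\log M_t\le E_P(M_1\log M_1\mid\mathcal F_t)$$

give uniform integrability. Thus $E_Q\log M_t$ is continuous and nondecreasing, from $0$ to $K$. Choose $0=t_0<\dots<t_j=1$ with $E_Q\log M_{t_i}=iK/j$, and put

$$\xi_i=(Z_{t_i}-Z_{t_{i-1}})/(t_i-t_{i-1})^{1/2}.$$

Under $Q$, the conditional density of $\xi_i$ given $(U,\xi_1,\dots,\xi_{i-1})$, relative to $N(0,1)$, is $M_{t_i}/M_{t_{i-1}}$. Its logarithm has mean $K/j<R$. Also, $Z_1$ is a fixed linear combination of $\xi_1,\dots,\xi_j$.

*Step 3.* Divide the irrelevant columns into $j$ blocks, each of size $\exp\{nR+o(n)\}$, and fix $R'\in(K/j,R)$. We choose one column from each block in turn by rejection sampling, as in channel simulation (Harsha et al., 2010).

Suppose that $S$ consists of $n$ independent $Q$-copies of $(U,\xi_1,\dots,\xi_{i-1})$ and is independent of block $i$. For a column $x$, let $L(S,x)$ be the product over rows of the conditional densities in Step 2. Scan the block, accepting a column with probability $e^{-nR'}L\,1(L\le e^{nR'})$, and stop at the first acceptance. If there is none, take the first column.

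Let $\pi(S)$ be the conditional probability of $\{L\le e^{nR'}\}$ given $S$ under $Q^{\otimes n}$. By the law of large numbers, $E\pi(S)\to1$. Given $S$, each column is accepted with probability $e^{-nR'}\pi(S)$, so some column is accepted with probability tending to one. The accepted column has the target conditional law, conditioned further on $\{L\le e^{nR'}\}$. It is therefore within total variation distance $1-\pi(S)$ of the target.

Start from $S=\epsilon+X_A\beta_A$. By induction on $i$, the joint law of this vector and the $j$ chosen columns is within total variation distance $o(1)$ of that of $n$ independent $Q$-copies of $(U,\xi_1,\dots,\xi_j)$. Let $\nu$ consist of these columns and $\nu_0\setminus A$. Then $d_\nu=k$ and, by (D2), $\hat D_\nu\le D(Y_s-bZ)+o_p(1)$. Step 1 and (A3) now give (ii). □

The remaining proofs use the inequality of Hodges & Lehmann (1956): every density $g$ with standard deviation $\sigma_g$ satisfies $\sqrt{12}\,\sigma_g\int g^2\ge c$, where $c=(108/125)^{1/2}$. For Wilcoxon scores, $J_t=\sqrt{12}\int f_t^2$. Lemma A1 with $U=\epsilon_1$, $u=0$, $b=1$ and $\delta\to0$ therefore gives

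$$D_{\rm W}(Y_s)-D_0\ge c\{(\sigma^2+s)^{1/2}-\sigma\}.$$

Put $x=(1+s/\sigma^2)^{1/2}$. Since $D_0\le\sigma$ and $c<1$, we obtain $D_{\rm W}(Y_s)/D_0\ge1+c(x-1)\ge x^c$. Thus

$$\kappa\log\{D_{\rm W}(Y_s)/D_0\}\ge\kappa c\,C_{\rm LS}(s).\tag{A4}$$

*Proof of Theorem 5.* Use (A4) for Wilcoxon scores, and (6) with $D_0\le\sigma$ for normal scores. In either case the hypothesis gives

$$\kappa\log\{D(Y_s)/D_0\}>\gamma|A|R,\qquad s=\|\beta_A\|^2,$$

for every nonempty $A\subseteq\nu_0$.

Consider the models that omit a set $A$ of $j$ true covariates and include $l$ irrelevant ones, where $(j,l)\ne(0,0)$. Put $w=D_0\exp\{\gamma(j-l)R/\kappa\}$. By (4),

$$I_s(w)\ge\kappa\log\{D(Y_s)/D_0\}-\gamma jR+\gamma lR>lR,$$

where $\gamma>1$ gives strictness when $j=0$. By Lemma A2, with probability tending to one, criterion (8) divided by $n$ is at least

$$\kappa\log(w+\eta)+\gamma(k-j+l)R-o(1)$$

on all these models. This exceeds $\kappa\log D_0+\gamma kR$ by a fixed amount, and by (A3) the latter is the limit at $\nu_0$. There are finitely many pairs $(A,l)$, so the result follows. □

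### *Proofs of Theorems 3 and 4*

**Lemma A3.** *Let the errors have finite variance and an absolutely continuous density with $g_2=\int f'^2<\infty$. Put $g_1=\int f^2$ and $g_3=\int f^3$. Then, as $s\to0$,*

$$C_{\rm W}(s)\le\frac s{2\tau^2}\Big\{1-\Big(\frac{2g_2}{g_1}-6g_3\Big)s\Big\}+o(s^2).$$

*Proof.* The hypotheses make $f$ bounded and uniformly continuous. Let $B$ be a Brownian motion independent of $\epsilon_1$. We define a process $U_t$, with distribution function $F_t$ and density $f_t$, as follows. For $t\le s$ put $U_t=\epsilon_1-B_t$, so that $U_s$ is distributed as $Y_s$. With $m=\varphi\circ F_s$ and $\lambda\in[0,2/\tau]$, continue by

$$dU_t=-dB_t-\lambda m(U_t)\,dt\qquad(s\le t\le2s).$$

Put $v=s^{-1}\int_s^{2s}Em(U_t)^2dt$. By (F2), applied to $Z=(U_s-U_{2s})/s^{1/2}$,

$$C_{\rm W}(s)\le\lambda^2vs/2\quad\text{whenever }D(U_{2s})\le D_0.\tag{A5}$$

The estimates in the next three steps are uniform in $t\le2s$ and in $\lambda$.

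*Step 1.* For fixed $s$, the function $m$ and all its derivatives are bounded. Hence for $t>0$ the density $f_t$ has square-integrable derivatives of every order and solves $\partial_tf_t=f_t''/2+\lambda1(t>s)(mf_t)'$. Thus $a(t)=\int f_t^2$ satisfies

$$a'(t)=-\int f_t'^2+\sqrt{12}\,\lambda1(t>s)\int f_sf_t^2,\qquad a(0)=g_1.$$

As $f_s\le\sup f$, Gronwall's inequality gives $a(t)\le g_1+O(s)$. Since $U_t\to\epsilon_1$ in distribution, $f_t\to f$ weakly in $L_2$, and the norm bound makes this convergence strong. Also $f_s\to f$ uniformly. It follows that $\int f_sf_t^2\to g_3$ and, by lower semicontinuity, $\int f_t'^2\ge g_2-o(1)$. Integrating twice gives

$$\frac{\sqrt3}s\int_0^{2s}a(t)\,dt\le\frac1\tau\Big(1-\frac{g_2}{g_1}s\Big)+3\lambda g_3s+o(s).\tag{A6}$$

*Step 2.* Since $|U_t-\epsilon_1+B_t|\le\sqrt3\lambda s$, we have $F_t(x)=EF_0(x+B_t)+O(s)$. Uniform continuity of $f$ and $EB_t=0$ then give $\sup_x|F_t(x)-F_0(x)|=o(s^{1/2})$. Therefore $\sup|m-\varphi\circ F_t|=o(s^{1/2})$. As $E\varphi\{F_t(U_t)\}^2=1$, it follows that $v\to1$ and

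$$2E[m(U_t)\varphi\{F_t(U_t)\}]=1+Em(U_t)^2+o(s).$$

*Step 3.* The integrated equality in (A1) remains valid here for $\delta=0$. Indeed, as $\delta\to0$, the first term converges by bounded convergence, and the second by Plancherel's identity and monotone convergence. Hence

$$\frac{D(U_{2s})-D_0}s=-\frac{\lambda(1+v)}2+\frac{\sqrt3}s\int_0^{2s}a(t)\,dt+o(s).$$

The left-hand side is continuous in $\lambda$, by (D2) and the Lipschitz property of $m$. It is positive at $\lambda=0$ and, for small $s$, negative at $\lambda=2/\tau$. Choose $\lambda$ to make it zero. Then (A6) gives first $\lambda\le1/\tau+o(1)$, and then

$$\lambda v^{1/2}\le\frac{\lambda(1+v)}2\le\frac1\tau\Big\{1-\Big(\frac{g_2}{g_1}-3g_3\Big)s\Big\}+o(s).$$

Substitution in (A5) completes the proof. □

By (3), each selection efficiency lies between the least and greatest of the finitely many ratios $C(\|\beta_A\|^2)/C_{\rm LS}(\|\beta_A\|^2)$. It therefore suffices to compare the functions $C$.

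*Proof of Theorem 3.* By the Cauchy–Schwarz inequality, $D_{\rm NS}(\epsilon_1)\le\sigma$, with equality exactly for normal errors. For nonnormal errors, the lower bound in (6) thus exceeds $C_{\rm LS}(s)$ for all $s>0$. For normal errors, both ends of (6) equal $C_{\rm LS}(s)$. This proves (i).

Part (ii) follows from (6) and (A4).

The density in (iii) has $\sigma^2=1$, $\tau^{-2}=108/125$, $g_2/g_1=1/2$ and $g_3=27/350$. Lemma A3 gives

$$C_{\rm W}(s)\le\frac{108}{125}\cdot\frac s2\Big(1-\frac{188}{350}s\Big)+o(s^2).$$

Dividing by $C_{\rm LS}(s)=(s/2)(1-s/2)+o(s^2)$ proves (iii). □

*Proof of Theorem 4.* Lemma A3 gives the upper bound in (i). For the lower bound, choose $(Z,b)$ with $D(Y_s-bZ)\le D_0$ and $K=K(Y_s,Z)\le C_{\rm W}(s)+s^2=O(s)$. By (F1), (D2) and (5),

$$D_0\ge D(Y_s-bB_1)-|b|(2K)^{1/2}\ge(D_0^2+\kappa b^2)^{1/2}-|b|(2K)^{1/2}.$$

Hence $|b|(\kappa-2K)\le2D_0(2K)^{1/2}$, so $b\to0$.

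Apply Lemma A1 with $U=Y_s$, the drift in (F1), and $\delta=s^2$. Then $U_t\to\epsilon_1$ in distribution, uniformly in $t\in[0,1]$. The $L_2$ norm of a density is lower semicontinuous under such convergence, so $\inf_tJ_t\ge1/\tau-o(1)$. Integrating (A1) gives

$$D(Y_s)-D_0\le\{\tau+o(1)\}K+2s^2.$$

The same semicontinuity, with $U=\epsilon_1$, $u=0$, $b=1$ and $t\le s$, gives $D(Y_s)-D_0\ge s/(2\tau)-o(s)$. Thus $K\ge s/(2\tau^2)-o(s)$, which proves (i).

For (ii), the upper bound in (7) is obtained by taking $Z=V$. The lower bound is Shannon's rate-distortion argument. If $U$ has density $g$ and distribution function $G$, Jensen's inequality gives

$$h(U)-2=E\log\frac{G(U)\{1-G(U)\}}{g(U)}\le\log\int G(1-G)=\log\frac{D_{\rm W}(U)}{\sqrt3}.$$

If $K(Y_s,Z)<\infty$, then $(Y_s,Z)$ has a joint density and

$$K(Y_s,Z)\ge h(Y_s)-h(Y_s\mid Z)\ge h(Y_s)-h(Y_s-bZ).$$

Taking $U=Y_s-bZ$ proves (7). Since $h(Y_s)\ge\frac12\log(2\pi es)$, (6) and (7) give $C_{\rm W}(s)=\frac12\log s+O(1)$ as $s\to\infty$. Hence $C_{\rm W}(s)/C_{\rm LS}(s)\to1$. □

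## References

Chen, J. & Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika* **95**, 759–71.

Chernoff, H. & Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *Ann. Math. Statist.* **29**, 972–94.

Dembo, A. & Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. New York: Springer.

Fan, J. & Zhou, W.-X. (2016). Guarding against spurious discoveries in high dimensions. *J. Mach. Learn. Res.* **17**, no. 203.

Föllmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Lecture Notes in Control and Information Sciences **69**, pp. 156–63. Berlin: Springer.

Gastwirth, J. L. & Wolff, S. S. (1968). An elementary method for obtaining lower bounds on the asymptotic power of rank tests. *Ann. Math. Statist.* **39**, 2128–30.

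Hallin, M. & Tribel, O. (2000). The efficiency of some nonparametric rank-based competitors to correlogram methods. In *Game Theory, Optimal Stopping, Probability and Statistics*, IMS Lecture Notes **35**, pp. 249–62.

Harsha, P., Jain, R., McAllester, D. & Radhakrishnan, J. (2010). The communication complexity of correlation. *IEEE Trans. Info. Theory* **56**, 438–49.

Hodges, J. L. & Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. *Ann. Math. Statist.* **27**, 324–35.

Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. *Ann. Math. Statist.* **43**, 1449–58.

Jin, Y., Kim, Y.-H. & Rao, B. D. (2011). Limits on support recovery of sparse signals via multiple-access communication techniques. *IEEE Trans. Info. Theory* **57**, 7877–92. Preprint arXiv:1003.0888.

Lapidoth, A. (1996). Nearest neighbor decoding for additive non-Gaussian noise channels. *IEEE Trans. Info. Theory* **42**, 1520–9.

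Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Prob. Statist.* **49**, 885–99. Numbering as in arXiv:1006.3028.

Merhav, N., Kaplan, G., Lapidoth, A. & Shamai, S. (1994). On information rates for mismatched decoders. *IEEE Trans. Info. Theory* **40**, 1953–67.

Rejchel, W. & Bogdan, M. (2020). Rank-based Lasso: efficient methods for high-dimensional robust model selection. *J. Mach. Learn. Res.* **21**, no. 244.

Scarlett, J. & Cevher, V. (2017). Limits on support recovery with probabilistic models: an information-theoretic framework. *IEEE Trans. Info. Theory* **63**, 593–620.

Schwarz, G. (1978). Estimating the dimension of a model. *Ann. Statist.* **6**, 461–4.

Tang, B., Zhu, J., Zhu, J., Wang, X. & Zhang, H. (2023). A consistent and scalable algorithm for best subset selection in single index models. arXiv:2309.06230.

Wang, L. (2009). Wilcoxon-type generalized Bayesian information criterion. *Biometrika* **96**, 163–73.

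Wang, L., Peng, B., Bradic, J., Li, R. & Wu, Y. (2020). A tuning-free robust and efficient approach to high-dimensional regression. *J. Am. Statist. Assoc.* **115**, 1700–14.
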